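# Calibrated State Substitution: When Does Current-Output Error Control a Reweighted or Merged KV Cache?

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed KV cache is read together with rows appended later, so its error depends on normalization mass that the current attention output does not show. For unchanged-row selection with cancellation margin $\gamma$, a recent theorem bounds the post-append error by a sharp modulus $\Phi_\gamma(u)$ of the current-output error $u$. Bounds for other compressors take the mass error, or unnormalized logit errors, as a further input. We remove that input. If unchanged rows receive a share $\omega$ of the compressed attention, the exact modulus is $\Phi_{\gamma\omega}(u)$, however the other rows are merged or rekeyed. The selection theorem is the case $\omega=1$. If no row is unchanged, we show that normalized attention across queries determines the hidden mass up to one bias and one common key shift. After this calibration, the worst-case error on a convex query set of logit range $\rho$ has order $\sqrt\rho\,u/\gamma$ for reweighting and $\rho\,u/\gamma$ for disjoint merging, which includes key quantization. For Gaussian queries, with error and margin assumed only in mean square, the factors are $\sqrt\rho$ and $\rho^{3/2}$. All four rates are optimal and independent of cache length and dimension. Overlapping merges admit no such guarantee.

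## 1. Introduction

KV-cache compressors do more than delete rows. They also attach logit biases, merge rows, and quantize keys (Zhang et al., 2024; Zweiger et al., 2026; He & Yu, 2026b). The resulting state must remain accurate after new rows arrive. Agreement of the current output does not ensure this, because old and new rows are mixed in proportion to their normalization masses.

Anonymous (2026, Theorem 1) identified a case in which the current output does suffice. Suppose the compressor only deletes rows, and the retained and omitted value means differ by at least $\gamma$ times the value diameter. Then a normalized current error $u<\gamma$ gives post-append error at most

$$\Phi_\gamma(u)=\max_{x\ge0}\frac{(1-r)u+rx}{(1+x)(1-r+x)},\qquad r=\frac u\gamma. \tag{1}$$

This modulus is sharp and lies between $r/4$ and $r$. The same paper shows that it fails for reweighted and synthesized states. Its extension to those states (their Theorem 2) requires the log-mass defect at each query as an input.

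We ask whether that defect can be deduced instead. At one query it cannot, since multiplying all stored weights by a constant changes no output. Across queries, however, the stored state has limited freedom. Each stored logit is affine in the query, and nearby queries attend to common rows. These common rows link the mass errors at different queries, and we determine how fast error can build up along the links.

**Contributions.**

- **Exact recovery with unchanged anchors.** The modulus (1) extends, with its exact value, to arbitrary merging and rekeying beside a set of unchanged rows (Theorem 1).
- **Optimal recovery without anchors.** One calibration, shared by all queries and appends, restores control for reweighting and disjoint merging. The optimal losses are $\sqrt\rho$ and $\rho$ (Theorem 2).
- **A mean-square margin.** For Gaussian queries, cancellation may occur at individual queries. The optimal losses are then $\sqrt\rho$ and $\rho^{3/2}$ (Theorem 2).
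- **The overlap boundary.** Calibrated recovery fails once a source row may feed two stored rows (Proposition 2).

## 2. Visible error and hidden mass for general constructors

We consider one head. A source state has finitely many rows $(k_i,b_i,v_i)$, with

$$S(q)=\sum_i e^{q^\top k_i+b_i},\qquad a_i(q)=\frac{e^{q^\top k_i+b_i}}{S(q)},\qquad A(q)=\sum_i a_i(q)v_i .$$

Biases can be represented by an extra key coordinate paired with a constant query coordinate. All values, including appended ones, lie in a convex set $\mathcal V$ of Euclidean diameter $D>0$.

A stored state has rows $(\widehat k_j,\widehat b_j,\widehat v_j)$, mass $\widehat S$ and output $\widehat A$. Each stored value is a declared convex combination $\widehat v_j=\sum_i\pi_{ji}v_i$. We pull the stored attention back to the source rows, as Yang & Li (2026, Theorem C.1) do for one summary row:

$$\widehat a_i(q)=\sum_j\pi_{ji}\frac{e^{q^\top\widehat k_j+\widehat b_j}}{\widehat S(q)},\qquad\text{so that}\qquad \widehat A=\sum_i\widehat a_iv_i .$$

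Define the functions of $q$

$$p=\tfrac12\|\widehat a-a\|_1,\qquad \delta=\frac{\|\widehat A-A\|}{D},\qquad \eta=\log\frac{\widehat S}{S}.$$

If $p>0$, let $A_\pm=p^{-1}\sum_i(\widehat a_i-a_i)_\pm v_i$ be the value means of the attention gained and lost. Put $\zeta=\|A_+-A_-\|/D$. Then $\delta=p\zeta$, and a *margin* $\gamma$ means $\delta\ge\gamma p$. For selection, $p$ is the omitted mass and $A_+,A_-$ are the retained and omitted means. The margin is then exactly that of Anonymous (2026).

We distinguish three nested constructor classes, each containing selection.

- *Reweighting* keeps a subset of rows and gives them arbitrary new biases.
- *Disjoint merging* allows arbitrary stored keys and biases, provided each source row feeds at most one stored row. It includes cluster merging, key quantization and low-rank key projection, with or without eviction.
- *Overlapping merging* places no restriction on $\pi$.

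### Calibration

Let $g(q)=q^\top k_0+b_0$ be affine. *Calibrating by $g$* subtracts $k_0$ from every stored key and $b_0$ from every stored bias. Appended rows are left alone. This changes neither $\widehat a$ nor any current output, and it replaces $\eta$ by $\eta-g$.

At a given query, any group of appended rows acts through its mass $xS$, with $x\ge0$, and its mean value $v\in\mathcal V$. Write $E_g(q)$ for the supremum of $\|\widehat A^+-A^+\|/D$ over all such common appends, after calibration by $g$. Always $E_g\le1$.

**Proposition 1 (Reduction to hidden mass).** *At every query,*

$$\tfrac14\tanh\frac{|\eta-g|}{4}\ \le\ E_g\ \le\ \delta+\tanh\frac{|\eta-g|}{4}. \tag{2}$$

This is a known estimate (Yang & Li, 2026; Anonymous, 2026; He & Yu, 2026a). Appendix A.1 proves it in our normalization. Our task is to bound $\eta-g$ using normalized quantities alone.

## 3. Sharp transition recovery beyond selection

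### Recovery from unchanged anchors

An *anchor set* $U$ is a set of source rows that are stored unchanged and feed no other stored row. A protected recent window is an example. Its share $\widehat a(U)$ can be computed from the stored state.

**Theorem 1 (Exact anchored modulus).** *Let $\gamma,\omega\in(0,1]$ and $0\le u<\gamma\omega$. Consider any stored state, overlapping merges included, with an anchor set $U$. At every query where $\gamma p\le\delta\le u$ and $\widehat a(U)\ge\omega$,*

$$E_0\le\Phi_{\gamma\omega}(u).$$

*The bound is attained for every such $\gamma,\omega,u$.*

No calibration is used here. For selection, every stored row is an anchor, so $\omega=1$ gives Theorem 1 of Anonymous (2026). The anchors help because their unnormalized weights agree in the two states. Any mass error therefore changes their attention share and becomes part of $p$. Appendix A.2 gives the proof.

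### Recovery without anchors

Theorem 1 says nothing when all rows are modified or the anchors receive little attention. In that case we use the relation between queries. Let $K$ be the set of source and stored keys before calibration, and define the seminorm

$$\Lambda(h)=\max_{k,k'\in K}h^\top(k-k').$$

Fix $\rho\ge1$. We use two contracts.

- **Uniform contract.** Queries lie in a convex set $Q$ with $\Lambda(q-q')\le\rho$ for all $q,q'\in Q$. We assume $\gamma p\le\delta\le u$ on $Q$. The calibrated error is $\inf_g\sup_{q\in Q}E_g(q)$.
- **Gaussian contract.** The query has any Gaussian law with $\mathbb E\Lambda(q-q')\le\rho$ for independent copies $q,q'$. We assume $\gamma\|p\|_{L^2}\le\|\delta\|_{L^2}\le u$. The calibrated error is $\inf_g\mathbb E\,E_g(q)$.

The Gaussian contract permits $\zeta(q)=0$ at individual queries. Its append may depend on the query. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants.

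**Theorem 2 (Optimal calibrated recovery).** *Let $0<u\le\gamma\le1$ and $r=u/\gamma$. Define $\kappa$ by the following table.*

| Constructor | Calibration needed | Uniform contract | Gaussian contract |
|---|---|---|---|
| Reweighting | one bias | $\sqrt\rho$ | $\sqrt\rho$ |
| Disjoint merging | one bias and one key shift | $\rho$ | $\rho^{3/2}$ |

*(i) In each of the four cases, for any number of rows and any dimensions, the calibrated error is $\lesssim\min\{1,\kappa r\}$.*

*(ii) Under the uniform contract, reweighting with $r<1/2$ admits a constant $g$ such that*

$$\sup_QE_g\le u+\tfrac14\lceil\sqrt\rho\,\rceil\operatorname{artanh}(2r). \tag{3}$$

*For disjoint merging, let $g$ be the tangent plane of $\eta$ at any one query $q_0\in Q$. Then*

$$\sup_QE_g\le u+21\rho r. \tag{4}$$

*(iii) If $\gamma\le1/2$, each of the four cases contains an instance whose error is $\gtrsim\min\{1,\kappa r\}$ under every affine calibration.*

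The calibration in (4) matches the mass and the attention-weighted mean key at a single query. It then works for all of $Q$ and every append. Some calibration is necessary, since a common bias can make $|\eta|$ arbitrarily large while $p=0$.

**Why these rates arise.** The log-partition function is convex, so a query segment can be cut into about $\sqrt\rho$ pieces whose endpoints share half their attention. Under reweighting, the shared rows keep $\eta$ constant to within $O(r)$ across each piece. Under merging, they keep $\eta$ only affine to within $O(r)$. Its slope can then change by $O(r/h)$ near a piece of length $h$, and the reciprocal lengths sum to $O(\rho)$.

For Gaussian queries, the visible error can concentrate on a region of probability about $1/\rho$, where attention passes from one row to another. This reduces its root mean square by a factor $\sqrt\rho$ without reducing the mass error. Appendices A.3–A.5 give the proofs.

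### Value defects and repeated compression

Suppose the stored values are further replaced, for example by quantization, with values in $\mathcal V$ that move every current output by at most $\xi D$. The mass is unchanged, so post-append outputs also move by at most $\xi D$. Both theorems then apply with $u+\xi$ in place of $u$ and with $\xi$ added to the bound. The margin refers to the state before this replacement.

Worst-case append error obeys the triangle inequality and cannot increase under a common append (He & Yu, 2026a). The bounds for successive compression rounds therefore add, provided each round satisfies the contract relative to its own input, on a common query set or law.

## 4. The overlap boundary

Theorem 2 uses the fact that each source row has one affine stored logit. This condition cannot be dropped.

**Proposition 2 (No recovery under overlap).** *Under either contract and for every $\rho\ge1$, there is an overlapping merge with two stored rows, $p\equiv\delta\equiv0$, and calibrated error $\gtrsim1$.*

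Take identical source rows with scalar key $0$. Store two rows with keys $\pm1/4$ and equal biases, each averaging all the source values. Normalized attention is reproduced exactly. Yet $\eta(q)=\log\cosh(q/4)+\text{const}$ is strictly convex, so no calibration removes it. Appendix A.5 completes the argument.

## Related work

The closest work is Anonymous (2026). It poses the recovery question and proves (1) from the retained–omitted factorization of Yang & Li (2026). Its transfer theorem contains a measured log-mass defect, and its Proposition 5 shows that rescaling defeats the selection bound. Theorem 2 shows that, under a margin, rescaling and a common key shift are the only obstructions for disjoint merges.

He & Yu (2026a) show that append distance is equivalent to output error plus a function of log-mass error. He & Yu (2026b) compute optimal scalar calibrations and certify quantized states from unnormalized per-row logit and value errors. Zweiger et al. (2026) fit output and mass separately, and Haverbeck et al. (2026) control numerator and denominator responses together. These results measure or enforce mass accuracy, whereas ours derive it from normalized attention.

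Our square-root partition follows the idea behind the adaptive cooling schedules of Štefankovič, Vempala & Vigoda (2009). Comparing normalizing constants through overlapping distributions goes back at least to Bennett (1976). The Gaussian proofs use the Maurey–Pisier inequality and the rotation from its proof (Pisier, 1986).

## Limitations

The margin remains a hypothesis. Some such hypothesis is needed, since constant values give $\delta\equiv0$ for every compressor. We have not measured the margin on trained models, and it may be small for coarse merges. Theorem 2 is sharp only up to constants, and it needs error control on a convex set or under a Gaussian law, rather than at finitely many probes. All results concern one head and appends common to both states.

## Conclusion

Current-output error and a margin control append error well beyond selection. Unchanged anchors give an exact modulus. Without anchors, one calibration suffices for reweighting and disjoint merging, at an optimal cost polynomial in the logit range. It does not suffice for overlapping merges.

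## Appendix A. Proofs for anchored and calibrated recovery

### A.1. Conventions and the append envelope

**Proof of Proposition 1.** Put $c=e^{\eta-g}$, $\lambda=1/(1+x)$ and $\widehat\lambda=c/(c+x)$. Then

$$\widehat A^+-A^+=\widehat\lambda(\widehat A-A)+(\widehat\lambda-\lambda)(A-v).$$

The quantity $|\widehat\lambda-\lambda|$ is maximized at $x=\sqrt c$, where it equals $T=\tanh(|\eta-g|/4)$. This gives the upper bound. Since $\sup_v\|A-v\|\ge D/2$, we also have $E_g\ge T/2-\delta$. Taking $x=0$ gives $E_g\ge\delta$. Averaging these two inequalities gives the lower bound. ∎

**Log ratios.** For a disjoint merge we can write $\widehat a_i=e^{q^\top k_i'+b_i'}/\widehat S$. If row $i$ feeds stored row $j$, set $k_i'=\widehat k_j$ and $b_i'=\widehat b_j+\log\pi_{ji}$. If it feeds none, call it *evicted* and set $k_i'=k_i$, $b_i'=-\infty$. With $\Delta_i=k_i'-k_i$,

$$\ell_i(q):=\log\frac{\widehat a_i(q)}{a_i(q)}=q^\top\Delta_i+b_i'-b_i-\eta(q). \tag{5}$$

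For reweighting, $\Delta_i=0$. Terms of zero weight are omitted from sums. The inequality $\log t\le t-1$ gives, for each sign,

$$\sum_i\min(a_i,\widehat a_i)(\ell_i)_\pm\le p. \tag{6}$$

The inequality $\min(4,|t|)\le5|e^t-1|$, applied at $t=\pm\ell_i$, gives

$$\sum_ia_i\min(4,|\ell_i|)\le10p,\qquad \sum_i\widehat a_i\min(4,|\ell_i|)\le10p. \tag{7}$$

We also use $\|\sum_i(\widehat a_i-a_i)f_i\|\le p\max_{i,j}\|f_i-f_j\|$ for scalars or vectors $f_i$.

### A.2. The exact anchored modulus

**Proof of Theorem 1.** Put $c=e^\eta$, $\widehat\omega=\widehat a(U)$ and $t=u/(\gamma\omega)<1$. On $U$ we have $a_i=c\widehat a_i$. Hence $|1-c|\widehat\omega\le p$, and so $|1-c|\le p/\widehat\omega\le t$.

The vector $c\widehat a-a$ vanishes on $U$. Therefore

$$P_\pm:=\sum_i(c\widehat a_i-a_i)_\pm\le p+|c-1|(1-\widehat\omega)\le\frac p{\widehat\omega}\le t.$$

Subtracting the two post-append outputs gives

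$$\widehat A^+-A^+=\frac{c(\widehat A-A)+x\sum_i(c\widehat a_i-a_i)(v_i-v)}{(1+x)(c+x)}. \tag{8}$$

The sum equals $P_+(V_+-v)-P_-(V_--v)$ for some $V_\pm\in\mathcal V$. If $P_+\ge P_-$, rewrite it as $P_-(V_+-V_-)+(P_+-P_-)(V_+-v)$, whose norm is at most $P_+D$. The other case is symmetric. Thus

$$\frac{\|\widehat A^+-A^+\|}D\le\frac{cu+tx}{(1+x)(c+x)}\le\frac{(1-t)u+tx}{(1+x)(1-t+x)}.$$

The second inequality holds because $c\ge1-t$ and, since $u\le t$, the middle expression is nonincreasing in $c$. Maximizing over $x$ gives $\Phi_{\gamma\omega}(u)$.

**Attainability.** The case $u=0$ is trivial. Otherwise take $\mathcal V=[0,1]$ and two source rows with masses $(1-t)\omega$ and $1-(1-t)\omega$, and values $\gamma$ and $0$. Keep the first as the anchor. Give the second the stored mass $(1-t)(1-\omega)$, evicting it if $\omega=1$.

Then $c=1-t$, $\widehat\omega=\omega$, $p=u/\gamma$ and $\widehat A-A=u$. For $v=1$, the sum in (8) equals $t$. Equality therefore holds at the maximizing $x$. ∎

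### A.3. Upper bounds under the uniform contract

Fix $q_0,q_1\in Q$ and put $q_t=q_0+t(q_1-q_0)$. Write $a_t,\widehat a_t,\eta(t)$ for the quantities at $q_t$, and let $F(t)=\log S(q_t)$.

The derivatives $F'$ and $F''$ are the mean and variance under $a_t$ of $(q_1-q_0)^\top k_i$. These numbers lie in an interval of length at most $\rho$. Hence $F'(1)-F'(0)\le\rho$ and $0\le F''\le\rho^2/4$. For $s<t$, Pinsker's inequality gives

$$J(s,t):=(t-s)\big(F'(t)-F'(s)\big)=\mathrm{KL}(a_s\|a_t)+\mathrm{KL}(a_t\|a_s)\ge4\,\mathrm{TV}(a_s,a_t)^2. \tag{9}$$

The contract gives $p\le r$ along the segment.

**Reweighting: proof of (3).** The strictly increasing function $\sqrt\rho\,t+F'(t)/\sqrt\rho$ rises by at most $2\sqrt\rho$ on $[0,1]$. Cut $[0,1]$ into $\lceil\sqrt\rho\,\rceil$ intervals on each of which it rises by at most $2$. On such an interval $[s,t]$, the arithmetic–geometric mean inequality gives $J(s,t)\le1$. By (9),

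$$\sum_i\min(a_{s,i},a_{t,i})\ge\tfrac12.$$

Let $w_i=e^{b_i'-b_i}\ge0$ and $c_t=e^{\eta(t)}$. Since $\widehat a_{t,i}=a_{t,i}w_i/c_t$, we have $\sum_ia_{t,i}(w_i-c_t)_\pm\le rc_t$. Suppose $c_t\ge c_s$, the other case being symmetric. For every $i$,

$$c_t-c_s\le(c_t-w_i)_++(w_i-c_s)_+.$$

Multiply by $\min(a_{s,i},a_{t,i})$ and sum. This yields $\frac12(c_t-c_s)\le r(c_t+c_s)$, that is,

$$|\eta(t)-\eta(s)|\le2\operatorname{artanh}(2r).$$

Summing over the intervals bounds the oscillation of $\eta$ on $Q$ by $2\lceil\sqrt\rho\,\rceil\operatorname{artanh}(2r)$. Take $g$ to be the midpoint of the range of $\eta$ and apply (2). ∎

**Disjoint merging: proof of (4).** The claim is trivial for $r>1/8$, so assume $r\le1/8$. By (2), it suffices to prove

$$|\eta(1)-\eta(0)-\eta'(0)|\le84\rho r. \tag{10}$$

*The partition.* Set $t_0=0$ and $t_1=1/\rho$, so that $J(t_0,t_1)\le1/4$. While $t_j<1$, let $t_{j+1}$ be the largest $t\le1$ with $J(t_j,t)\le1/4$. Every step except possibly the last has length at least $1/\rho$, so the process ends at some $t_L=1$.

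Put $h_j=t_j-t_{j-1}$. For $1<j<L$ we have $J(t_{j-1},t_j)=1/4$, and hence $1/h_j=4(F'(t_j)-F'(t_{j-1}))$. Therefore

$$\frac1{h_1}=\rho,\qquad\sum_{1<j<L}\frac1{h_j}\le4\rho. \tag{11}$$

*Changes of slope.* Fix $1\le j<L$. By (9) and the triangle inequality, $\mathrm{TV}(a_{t_{j-1}},a_{t_{j+1}})\le1/2$. Define, coordinatewise,

$$\mu_t=\min(a_t,\widehat a_t),\qquad \nu=\min(\mu_{t_{j-1}},\mu_{t_{j+1}}).$$

Then $\sum_i\nu_i\ge1/2-2r\ge1/4$. Each $a_{t,i}$ and each nonzero $\widehat a_{t,i}$ is log-concave in $t$. It follows that $\nu\le\mu_{t_j}$ as well.

Let $\theta=h_j/(h_j+h_{j+1})$. By (5), every row that is not evicted satisfies

$$\begin{aligned}d_j&:=\eta(t_j)-(1-\theta)\eta(t_{j-1})-\theta\eta(t_{j+1})\\&=-\ell_i(t_j)+(1-\theta)\ell_i(t_{j-1})+\theta\ell_i(t_{j+1}).\end{aligned}$$

Sum against $\nu$ and use (6). This gives $|d_j|\sum_i\nu_i\le2r$, so $|d_j|\le8r$. The secant slopes $\beta_j=(\eta(t_j)-\eta(t_{j-1}))/h_j$ satisfy

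$$|\beta_{j+1}-\beta_j|=|d_j|\big(h_j^{-1}+h_{j+1}^{-1}\big).$$

Use (11), and for the last interval use $1-t_{L-1}=h_L$. We obtain

$$|\eta(1)-\eta(0)-\beta_1|=\Big|\sum_{j=1}^{L-1}(1-t_j)(\beta_{j+1}-\beta_j)\Big|\le8r(5\rho+4\rho+1)\le80\rho r. \tag{12}$$

*The first slope.* Direct computation gives

$$t_1\big(\beta_1-\eta'(0)\big)=\mathrm{KL}(\widehat a_0\|\widehat a_{t_1})-\mathrm{KL}(a_0\|a_{t_1}).$$

Recall that $\mathrm{KL}(P\|P')=\sup_f\{\mathbb E_Pf-\mathbb E_{P'}e^f+1\}$. For the source pair, a maximizer is

$$f_i=F(t_1)-F(0)-t_1(q_1-q_0)^\top k_i.$$

For the stored pair, use the same formula with $\log\widehat S$ and $k_i'$. Each maximizer has oscillation at most $1$. Its minimum is at most $0$, because $\mathbb E_{P'}e^f=1$. Hence $e^f$ has oscillation at most $e-1$.

Substituting each maximizer into the other variational problem shows that the two divergences differ by at most $r+(e-1)r$. Thus $|\beta_1-\eta'(0)|\le e\rho r$. Together with (12), this proves (10). ∎

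Since $u\le r$ and $E_g\le1$, (3) and (4) imply Theorem 2(i) under the uniform contract.

### A.4. Upper bounds under the Gaussian contract

**Normalization.** Write $q=\bar q+Bz$, with $B$ injective and $z$ standard Gaussian. Replace each key $k$ by $B^\top k$ and absorb $\bar q^\top k$ into its bias. Translate all keys together so that $0\in K$. None of this changes $a$, $\widehat a$ or $\eta$, and affine functions of $z$ are affine functions of $q$. The contract gives $\|p\|_{L^2}\le r$.

We now have $\sqrt{2/\pi}\operatorname{diam}K\le\mathbb E\Lambda(z)\le\rho/\sqrt2$, so $\operatorname{diam}K\le\rho$. Thus $\Lambda$ is $\rho$-Lipschitz, and Gaussian concentration gives $\mathbb E\Lambda(z)^3\lesssim\rho^3$.

Let $P(z)$ be either $a(z)$ or $\widehat a(z)$, with log-partition function $F$. Put $s(z)^2=\operatorname{tr}\nabla^2F(z)$, the total variance of the corresponding keys under $P(z)$. We have $z^\top\nabla F\le\Lambda(z)$ and $\|\nabla F\|\le\rho$. Gaussian integration by parts gives

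$$\mathbb Es^2=\mathbb E\,z^\top\nabla F\le\rho,\qquad \mathbb E\Lambda^2s^2=\mathbb E\big[\Lambda^2z^\top\nabla F-2\Lambda\nabla\Lambda^\top\nabla F\big]\lesssim\rho^3. \tag{13}$$

We use the following form of the Maurey–Pisier inequality (Pisier, 1986). Every smooth Lipschitz function $m$ satisfies

$$\mathbb E|m-\mathbb Em|\le\sqrt{\pi/2}\;\mathbb E\|\nabla m\|. \tag{14}$$

**Lemma 1 (Locally concentrated row labels).** *Attach a fixed real label $f_i$ to each row. Let $H(z)$ be bounded and measurable, and put $\tau(z)=\sum_iP_i(z)|f_i-H(z)|$. Then*

$$\inf_c\mathbb E|H-c|\le4\,\mathbb E[(1+s)\tau].$$

*Proof.* Let $m(z)$ be the expected median of three labels drawn independently from $P(z)$. At least two of the three labels are as far from $H$ as their median is. Hence $|m-H|\le\frac32\tau$.

Put $\varphi_c(z)=\sum_{i:f_i>c}P_i(z)$. The median exceeds $c$ with probability $3\varphi_c^2-2\varphi_c^3$, so

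$$m=\min_if_i+\int_{\min_i f_i}^{\max_i f_i}(3\varphi_c^2-2\varphi_c^3)\,dc.$$

The gradient $\nabla\varphi_c$ is the covariance of an indicator with the key, so its norm is at most $s/2$. Consequently

$$\|\nabla m\|\le3s\int\varphi_c(1-\varphi_c)\,dc=\tfrac32s\sum_{i,j}P_iP_j|f_i-f_j|\le3s\tau.$$

Take $c=\mathbb Em$ and apply (14), noting that $3\sqrt{\pi/2}<4$. ∎

**Reweighting.** Let $c_0$ be a median of $\eta(z)$, and let $T$ clip its argument to $[c_0-1,c_0+1]$. Apply Lemma 1 with $P=a$, $f_i=T(b_i'-b_i)$ and $H=T(\eta)$. By (5), $|f_i-H|\le\min(2,|\ell_i|)$. So (7) gives $\tau\le10p$.

The number $c_0$ is also a median of $H$, and it therefore minimizes $\mathbb E|H-c|$. By Cauchy–Schwarz and (13),

$$\mathbb E\min(1,|\eta-c_0|)=\mathbb E|H-c_0|\le40(1+\sqrt\rho)\,r.$$

Now (2) with $g=c_0$ gives $\mathbb EE_g\lesssim\sqrt\rho\,r$. ∎

**Disjoint merging.** Take $P=\widehat a$ and define

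$$G(z)=\sum_i\widehat a_i(z)\Delta_i,\qquad\tau(z)=\sum_i\widehat a_i(z)\|\Delta_i-G(z)\|.$$

*Reduction to $\tau$.* We have $\nabla\eta=G+\sum_i(\widehat a_i-a_i)k_i$, and the last sum has norm at most $\rho p$. Apply (14) to $\eta(z)-z^\top\mathbb EG$. This produces an affine $g$ with

$$\mathbb E|\eta-g|\lesssim\mathbb E\|G-\mathbb EG\|+\rho r. \tag{15}$$

For a fixed vector $y$, apply Lemma 1 to $f_i=y^\top\Delta_i$ and $H=y^\top G$. Use $\mathbb E|H-\mathbb EH|\le2\inf_c\mathbb E|H-c|$, and then average over a standard Gaussian $y$. The result is

$$\mathbb E\|G-\mathbb EG\|\le8\,\mathbb E[(1+s)\tau]. \tag{16}$$

*Two nearby Gaussian queries.* Let $y$ be a standard Gaussian independent of $z$, and put

$$z_\theta=z\cos\theta+y\sin\theta,\qquad\Lambda_*=\max_\theta\Lambda(z_\theta),\qquad\alpha=\frac1{1+\Lambda_*}.$$

Note that $\Lambda(y)\le\Lambda_*\le\Lambda(z)+\Lambda(y)$.

Both $z_\alpha$ and $z_{-\alpha}$ are standard Gaussian, although $\alpha$ is random. To see this, rotate the pair $(z,y)$ by an independent uniform angle $\Theta$. This preserves the law of the pair and leaves $\alpha$ unchanged. So $z_{\pm\alpha}$ has the law of $z_{\Theta\pm\alpha}$. Given $(z,y)$, the angle $\Theta\pm\alpha$ is uniform, so this is the law of $z_\Theta$, which is standard Gaussian.

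Since $\frac d{d\theta}z_\theta=z_{\theta+\pi/2}$, we have $\Lambda(z_{\pm\alpha}-z)\le\alpha\Lambda_*\le1$. Hence

$$\widehat a_i(z)\le e\,\widehat a_i(z_{\pm\alpha})\quad\text{for all }i. \tag{17}$$

*Bounding $\tau$.* For rows $i,j$ that are not evicted, (5) gives

$$2\sin\alpha\;y^\top(\Delta_i-\Delta_j)=\ell_i(z_\alpha)-\ell_j(z_\alpha)-\ell_i(z_{-\alpha})+\ell_j(z_{-\alpha}).$$

The left side has absolute value at most $4\alpha\Lambda(y)\le4$. Its absolute value is therefore at most the sum of $\min(4,|\ell|)$ over the four terms on the right. Average over $i,j$ drawn independently from $\widehat a(z)$. Using (17), (7) and $2\sin\alpha\ge\alpha$, we get

$$\sum_{i,j}\widehat a_i(z)\widehat a_j(z)\,|y^\top(\Delta_i-\Delta_j)|\le20e\,(1+\Lambda_*)\big(p(z_\alpha)+p(z_{-\alpha})\big).$$

By Jensen's inequality, the expectation of the left side over $y$ is at least $\sqrt{2/\pi}\,\tau(z)$. Multiply by $1+s(z)$, take expectations, and apply Cauchy–Schwarz:

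$$\mathbb E[(1+s)\tau]\lesssim\big\|(1+s(z))(1+\Lambda(z)+\Lambda(y))\big\|_{L^2}\,\|p\|_{L^2}\lesssim\rho^{3/2}r.$$

The last step uses (13) and the independence of $y$ and $z$. Equations (15), (16) and (2) now give $\mathbb EE_g\lesssim\rho^{3/2}r$. This completes Theorem 2(i). ∎

### A.5. Matching lower bounds

All witnesses have scalar queries and $\mathcal V=[0,1]$. They satisfy the margin pointwise, even under the Gaussian contract, where we take $q\sim N(0,1)$. Write $\sigma(y)=1/(1+e^{-y})$, so that $\sigma'(y)\le e^{-|y|}$.

**Second differences.** Suppose

$$|\eta(t-h)-2\eta(t)+\eta(t+h)|\ge b. \tag{18}$$

Affine functions have zero second difference. So for every calibration $g$, one of the three points has $|\eta-g|\ge b/4$. By (2), the sum of $E_g$ over the three points is $\gtrsim\min(1,b)$.

If the points lie in $Q$, this bounds the uniform error from below. If (18) holds for all $t$ in a fixed interval and for a fixed $h$, integrating over $t$ bounds the Gaussian error from below by the same order. Here we use that the Gaussian density is bounded below on compact sets.

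**A two-row source.** Let $L=\rho/2\ge1/2$. Take keys $\pm L/2$, zero biases, and values $\gamma$ and $0$. Then $S=2\cosh(Lq/2)$, and the first row has attention $\sigma(Lq)$. Every stored state has $\delta=\gamma p$. If the stored keys lie in $[-L/2,L/2]$, the range condition holds both for $Q=[-1,1]$ and for $q\sim N(0,1)$.

**Disjoint merging.** Multiply both keys by $1-\varepsilon$, where $0<\varepsilon\le1/2$. Then $p(q)\le\varepsilon L|q|e^{-L|q|/2}$. It follows that $\sup p\le\varepsilon$ and $\|p\|_{L^2}\le2\varepsilon/\sqrt L$. Moreover,

$$-\eta(q)=\int_{1-\varepsilon}^1\frac{L|q|}2\tanh\frac{sL|q|}2\,ds,$$

so

$$\frac{\varepsilon L|q|}2\tanh\frac{L|q|}4\le-\eta(q)\le\frac{\varepsilon L|q|}2.$$

For the uniform contract, take $\varepsilon=r/2$, $t=0$ and $h=1$. Then (18) holds with $b=\varepsilon L\tanh(1/8)\gtrsim\rho r$.

For the Gaussian contract, take $\varepsilon=\frac12\min(1,r\sqrt L)$, $t\in[0,1]$ and $h=9$. The outer points have $|q|\ge8$, and $\tanh1>3/4$. So $-\eta\ge3\varepsilon L$ at each outer point, while $-\eta(t)\le\varepsilon L/2$. Thus (18) holds with $b=5\varepsilon L\gtrsim\min(1,\rho^{3/2}r)$.

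**Reweighting under the Gaussian contract.** Give the rows with keys $\pm L/2$ the biases $\pm\varepsilon/2$, again with $\varepsilon=\frac12\min(1,r\sqrt L)$. Then $p(q)\le\varepsilon e^{1-L|q|}$, so $\|p\|_{L^2}\le2\varepsilon/\sqrt L\le r$. Also

$$\eta(q)=\frac12\int_0^\varepsilon\tanh\frac{Lq+s}2\,ds.$$

Take $t\in[4,5]$ and $h=9$. The integrand is at most $0$ at $t-9$, at least $3/4$ at $t$, and at most $1$ at $t+9$. Hence (18) holds with $b=\varepsilon/4\gtrsim\min(1,\sqrt\rho\,r)$.

**Reweighting under the uniform contract.** This is the only witness that needs $\gamma\le1/2$. Let $n=\lfloor\rho\rfloor$ and $Q=[1,2]$. For each key $i\in\{0,\dots,n\}$, take two source rows:

- one with value $0$ and weight $(1-u)\binom ni$;
- one with value $1$ and weight $u\binom ni$.

Here weight means the exponential of the bias. Store only the rows of value $0$, with weights $e^{\varepsilon i}\binom ni$, where $\varepsilon=r/\sqrt n\le1$. Then $A\equiv u$ and $\widehat A\equiv0$, so $\delta\equiv u$.

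The attended key has law $\mathrm{Bin}(n,\sigma(q))$ in the source and $\mathrm{Bin}(n,\sigma(q+\varepsilon))$ in the stored state. The derivative of this law in $q$ has $\ell_1$ norm equal to its mean absolute deviation, which is at most $\sqrt n/2$. Therefore

$$p\le u+\frac{\varepsilon\sqrt n}4\le\frac r2+\frac r4,$$

and the margin $\gamma p\le\delta$ holds.

Finally, $S=(1+e^q)^n$ and $\widehat S=(1+e^{q+\varepsilon})^n$, so

$$\eta(q)=n\int_0^\varepsilon\sigma(q+s)\,ds.$$

On $[1,3]$, $\sigma''$ is bounded above by a negative constant. Thus (18) holds at $t=3/2$, $h=1/2$ with $b\gtrsim n\varepsilon\gtrsim\sqrt\rho\,r$. This completes Theorem 2(iii). ∎

**Proof of Proposition 2.** The construction in Section 4 has key diameter $1/2$. It therefore meets the range condition for $Q=[-1,1]$ and for $q\sim N(0,1)$. Both $a$ and $\widehat a$ are uniform, so $p\equiv\delta\equiv0$. Since $\log\cosh(q/4)$ is strictly convex, (18) holds for $h=1$ and all $t\in[0,1]$ with an absolute constant $b>0$. The second-difference argument applies, with $t=0$ for the uniform contract. ∎
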